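\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\dv}{\boldsymbol{d}}
\newcommand{\Dm}{\boldsymbol{D}}
\newcommand{\Mm}{\boldsymbol{M}}
\newcommand{\Id}{\boldsymbol{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
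\newcommand{\T}{\mathcal{T}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ts}{T_{\mathrm{s}}}

\title{Sharp Order Barriers for Extrapolation-based\\ Prediction-Correction Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction-correction methods track the solution of a time-varying convex problem, sampled with period $\Ts$, by extrapolating from the past and then applying a few solver steps. We determine how much history is needed for an error of order $\Ts^p$ when the correction is fixed and the optimal trajectory has a bounded $p$-th derivative. If the correction is only known to contract by a factor $\zeta$, then every predictor, linear or not, that uses only the last $m$ iterates and has a dimension-free error bound of order $p$ needs $m\ge(p-1)^2/(2\ln(1/\zeta))$. Linear predictors attain this bound asymptotically as $p\to\infty$. For linear time-invariant predictors that also store $q$ past gradients, the best stable order is $q+(1+o(1))\sqrt{2(m-q)\gamma}$ as $m-q\to\infty$. Here $\gamma$ is determined by a convex set that contains $0$ and the possible eigenvalues of the correction. Finally, zero-stable multistep formulas with $m$ steps that use derivatives at a bounded number of the latest samples have maximal order $(1+o(1))\sqrt{2m\ln m}$. In particular, the one-step-ahead (ZeaD) formulas of time-varying optimization exist for every order, and the shortest stable one of order $p$ has $(1+o(1))\,p^2/(4\ln p)$ steps.
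\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in signal processing, learning and control require the solution of a convex program whose data keep changing. We consider
\begin{equation}\label{eq:problem}
  \mathsf P(t):\qquad \x^*(t)=\argmin_{\x\in\R^n}\ f(\x;t)+g(\x),\qquad t\ge0,
\end{equation}
where $f$ is smooth and strongly convex, uniformly in $t$, and $g$ is closed, convex and proper. The standard example is least squares with streaming data, $f(\x;t)=\frac12\norm{\Dm\x-\dv(t)}^2$, whose Hessian is static.

The problem is revealed at the times $t_k=k\Ts$. A prediction-correction method forms a guess $\hat\x_k$ of $\x_k^*:=\x^*(t_k)$ from past information, and improves it to $\x_k$ with a few solver steps. The method has order $p$ if its asymptotic tracking error is $O(\Ts^p)$.

Extrapolation gives high orders without high derivatives. \citet{BCS} extrapolate the last $p$ costs. For a static Hessian, they bound the error by a term of order $\Ts^p$ plus a term of order $\Ts$ that decays with the number of solver steps. \citet{KMT} extrapolate the last $p$ iterates. They obtain order $p$ on smooth trajectories if the correction contracts by a factor smaller than $1/(2^p-1)$. Both results pay for a higher order with more solver steps. The Zhang et al.\ discretization (ZeaD) formulas pay with a longer history instead, and they have been found one order at a time \citep{QZ,Uhlig}.

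This raises a basic question: \emph{when the correction is fixed, which order can a given amount of history deliver?} For differential equations, the question of the highest order compatible with stability is answered by the barrier of \citet{Dahlquist}. We prove such barriers for tracking, with sharp constants.

\begin{enumerate}
\item We consider arbitrary predictors that see the last $m$ iterates, followed by a correction that is only known to contract by $\zeta<1$. A dimension-free error bound of order $p$ requires $m\ge(p-1)^2/(2\ln(1/\zeta))$, and for fixed $\zeta$ this is asymptotically attained as $p\to\infty$ (Theorem~\ref{th:window}). The optimal predictors are linear and converge globally. A single solver step per sample is therefore enough for any order.

\item We consider linear time-invariant predictors that store $m$ iterates and $q$ past predictions or gradients. We require stability for all eigenvalues of the correction in a convex set $E\ni0$. The best order is $q+(1+o(1))\sqrt{2(m-q)\gamma(E)}$ as $m-q\to\infty$, where $\gamma(E)$ is a value of a Green function (Theorem~\ref{th:linear}). Stored gradients thus buy order linearly, and stored iterates only at a square-root rate. With one gradient step, $q=0$ and a large condition number $\kappa$, the window for large $p$ is about $\sqrt\kappa\,p^2/4$ for least squares with a static Hessian. It is about $\kappa p^2/4$ if the Hessian may vary arbitrarily.

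\item We consider zero-stable multistep formulas that use derivatives at a bounded number of the latest samples. These include the ZeaD and backward differentiation formulas. Their maximal order with $m$ steps is $(1+o(1))\sqrt{2m\ln m}$ (Theorem~\ref{th:zead}).
\end{enumerate}

The tracking bounds assume that $\x^*(t)$ has a bounded $p$-th derivative. For non-smooth $g$ this typically holds only between changes of the active set. The lower bounds concern the classes just described. They do not cover methods that query old costs at new points, as cost extrapolation does.

\subsection{Related work}

Prediction-correction methods are surveyed by \citet{survey}. \citet{Madden} give lower bounds for the first-order tracking error in terms of $\kappa$. Internal-model methods \citep{BCZ,VB} filter past gradients and track polynomial trajectories exactly with a short memory. They correspond to the regime of Theorem~\ref{th:linear} in which $q$ is close to $p$. Long regression windows are used by \citet{KMT2} to average out noise. Here there is no noise, and the long window is forced by stability.

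Stable ZeaD formulas of moderate order have been obtained by numerical search \citep{Uhlig}, and the relation between length and order has been worked out for short formulas \citep{YZH}. We know of no earlier proof that they exist for every order, and of no superlinear lower bound on their length. The barrier of \citet{Dahlquist} gives only $p\le m+2$. The backward differentiation formula with $m=p$ is zero-stable exactly when $p\le6$ \citep{Cryer}.

Several of our tools come from other areas. Square-root laws for the multiplicity of a zero at $1$ are familiar for bounded polynomials \citep{LSV,BEK}, and the use of Green functions of slit domains belongs to that circle of ideas. The explicit filter in Theorem~\ref{th:window}, with its norm bound, is the one introduced by \citet{Gunturk} for sigma-delta quantization; see also \citet{DGK}. The conformal mapping of a stability region follows \citet{Tannenbaum}, and the half-plane form of the order conditions is Dahlquist's. The polynomial in Lemma~\ref{lem:Q} is the classical residual of a least-squares polynomial fit.

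\smallskip
\noindent\textbf{Organization.} Section~\ref{sec:background} fixes notation, and Section~\ref{sec:PC} defines the predictors. Section~\ref{sec:barriers} states the barriers for prediction-correction methods, and Section~\ref{sec:zead} the barrier for multistep formulas. Section~\ref{sec:examples} gives examples. The proofs are in the appendices.

\section{Mathematical Background}\label{sec:background}

\subsection{Notation}

The Euclidean norm is $\norm\cdot$. The class of $\mu$-strongly convex and $L$-smooth functions is $\mathcal S_{\mu,L}$, and $\kappa=L/\mu>1$. For $a(z)=\sum_ia_iz^i$ we write $\norm a_\infty=\sup_{|z|<1}|a(z)|$, and $\norm a_1,\norm a_2$ for the $\ell_1$ and $\ell_2$ norms of the coefficients. The notation $A\sim B$ means $A/B\to1$. Constants denoted by $C$ may change from line to line.

\subsection{Solvers and spectral sets}

The correction at time $t_k$ is an operator $\T_k$ with fixed point $\x_k^*$. We describe it by a contraction factor, or by a set that contains its eigenvalues.

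\begin{definition}[Spectral set]\label{def:E}
A \emph{spectral set} is a compact convex set $E\subset\Cx$, symmetric about the real axis, with $0\in E$, $E\ne\{0\}$ and $1\notin E$. Let $G_E$ be the Green function of the complement of $E$ in the Riemann sphere. The \emph{rate} of $E$ is $\gamma(E):=G_E(1,\infty)>0$.
\end{definition}

The number $e^{-\gamma(E)}$ is the asymptotic convergence factor of the best polynomial acceleration of a static iteration with spectrum in $E$ \citep{ENV}. We refer to \citet{Ransford} for Green functions and harmonic measure.

\begin{example}[Contractive solvers]\label{ex:disc}
The disc $E_\zeta=\{|\theta|\le\zeta\}$, $0<\zeta<1$, has $\gamma(E_\zeta)=\ln(1/\zeta)$. If $f(\cdot;t)\in\mathcal S_{\mu,L}$, one proximal gradient step with step-size $2/(L+\mu)$ contracts by $\zeta=(\kappa-1)/(\kappa+1)$.
\end{example}

\begin{example}[Least squares with a static Hessian]\label{ex:interval}
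Let $g\equiv0$ and $\mu\Id\preceq\Dm^\top\Dm\preceq L\Id$. A gradient step with step-size $\alpha\in[1/L,1/\mu]$ multiplies the error by $\Id-\alpha\Dm^\top\Dm$. The possible eigenvalues fill $E=[1-\alpha L,1-\alpha\mu]$, and $\gamma(E)=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$.
\end{example}

\section{Prediction-Correction Algorithms}\label{sec:PC}

\subsection{Methodology}

We start from arbitrary points $\x_i=\hat\x_i$, $0\le i<m$, and let $\Delta_0=\max_{i<m}\norm{\x_i-\x_i^*}$. For $k\ge m$ the method performs two steps.
\begin{itemize}
\item \emph{Prediction}: compute $\hat\x_k$ from the stored history.
\item \emph{Correction}: set $\x_k=\T_k\hat\x_k$.
\end{itemize}

\subsection{Prediction methods}

\begin{definition}[Window predictor]
A predictor with \emph{window} $m$ is a family of Borel maps $\mathcal P_k:(\R^n)^m\to\R^n$, used as $\hat\x_k=\mathcal P_k(\x_{k-1},\dots,\x_{k-m})$. The maps may depend on $k$, $n$, $\Ts$ and the contraction factor.
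\end{definition}

This class contains polynomial extrapolation and regression of the iterates, rules that switch between orders, and learned predictors.

\begin{definition}[Linear predictor]\label{def:linear}
A linear predictor of \emph{type} $(m,q)$, $0\le q\le m$, is
\begin{equation}\label{eq:linear}
  \hat\x_k=\sum_{i=1}^ma_i\x_{k-i}+\sum_{j=1}^qb_j\hat\x_{k-j},\qquad a_i,b_j\in\R .
\end{equation}
Let $a(z)=\sum_ia_iz^i$ and $b(z)=\sum_jb_jz^j$. The predictor has \emph{order} $p$ if $(1-z)^p$ divides $1-a-b$. It is \emph{$E$-stable} if $1-b(z)-\theta a(z)\ne0$ for all $|z|\le1$ and $\theta\in E$.
\end{definition}

For a gradient step, $\hat\x_k-\x_k=\alpha\nabla f(\hat\x_k;t_k)$, so storing $q$ predictions is the same as storing $q$ gradients. Lagrange extrapolation is the case $m=p$, $q=0$, $a=1-(1-z)^p$.

\begin{remark}[Meaning of order and stability]
In Example~\ref{ex:interval}, consider the prediction error along an eigenvector with eigenvalue $\theta$. It obeys a scalar linear recursion with characteristic polynomial $1-b-\theta a$, forced by the filter $1-a-b$ applied to $\{\x_k^*\}$. Hence $E$-stability is necessary and sufficient for this recursion to be asymptotically stable for every admissible Hessian. Given stability, the error is $O(\Ts^p)$ on all trajectories with a bounded $p$-th derivative exactly when the predictor has order $p$.
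\end{remark}

\section{Order Barriers for Prediction-Correction}\label{sec:barriers}

\subsection{Assumptions}

\begin{assumption}\label{as:solver}
There is $\zeta\in(0,1)$ such that $\norm{\T_k\x-\x_k^*}\le\zeta\norm{\x-\x_k^*}$ for all $\x$ and $k$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The trajectory $\x^*(t)$ is $p$ times continuously differentiable, and its $p$-th derivative has norm at most $\sigma\ge0$.
\end{assumption}

\begin{definition}\label{def:tracks}
For given $\zeta$, a window predictor \emph{tracks with order $p$} if there are a constant $C$ and a sequence $\epsilon_k\to0$ such that
\[
  \norm{\x_k-\x_k^*}\le\epsilon_k\Delta_0+C\sigma\Ts^p
\]
in every dimension $n$, for all $\Ts$, $\sigma$ and initial points, and for all solvers and trajectories that satisfy Assumptions~\ref{as:solver} and~\ref{as:smooth}. We denote by $m^*(p,\zeta)$ the shortest window of such a predictor.
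\end{definition}

\subsection{Convergence}

Stability on a disc is enough for global convergence with nonlinear and time-varying solvers.

\begin{proposition}[General error bound]\label{pr:bound}
Let the predictor \eqref{eq:linear} have order $p$ and be $E_\zeta$-stable. Let Assumption~\ref{as:smooth} hold, and suppose that $\norm{\x_k-\x_k^*}\le\zeta\norm{\hat\x_k-\x_k^*}+\varepsilon$ for $k\ge m$. Then
\[
  \norm{\x_k-\x_k^*}\le C\big(r^{-k}\Delta_0+\sigma\Ts^p+\varepsilon\big),
\]
where $C$ and $r>1$ depend only on $a$, $b$, $m$ and $\zeta$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:bound}. \end{proof}

Conversely, nonlinear and time-varying predictors do not improve the stability threshold.

\begin{proposition}[Reduction to linear predictors]\label{pr:reduction}
Suppose that a predictor with window $m$ tracks with order $p$. Then some linear predictor of type $(m,0)$ and order $p$ satisfies $\zeta\norm a_\infty\le1$.

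For $\zeta=(\kappa-1)/(\kappa+1)$, this remains true if Definition~\ref{def:tracks} is only required when $\T_k$ is one gradient step, with step-size $2/(L+\mu)$, on a quadratic in $\mathcal S_{\mu,L}$ whose Hessian may change arbitrarily with $k$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:reduction}. \end{proof}

\subsection{The barriers}

\begin{theorem}[Linear predictors]\label{th:linear}
Let $E$ be a spectral set.
\begin{enumerate}
\item[(i)] Every $E$-stable linear predictor of type $(m,q)$ and order $p$ satisfies
\begin{equation}\label{eq:barrier}
  p\le q+2+\sqrt{2(m-q)\gamma(E)} .
\end{equation}
If $E=E_\zeta$, the term $q+2$ can be replaced by $q+1$.
\item[(ii)] For every $\beta\in(0,\gamma(E))$ there is $m_0$ such that, whenever $m-q\ge m_0$, some $E$-stable linear predictor of type $(m,q)$ has order at least $q+\sqrt{2(m-q)\beta}$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:linear}. \end{proof}

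\begin{theorem}[Arbitrary window predictors]\label{th:window}
For all $p\ge1$ and $\zeta\in(0,1)$,
\begin{equation}\label{eq:window}
  \frac{(p-1)^2}{2\ln(1/\zeta)}\ \le\ m^*(p,\zeta)\ \le\ 1+\Big\lceil\frac{\pi^2}{2\ln(1/\zeta)}\Big\rceil(p-1)^2 .
\end{equation}
For fixed $\zeta$ and $p\to\infty$,
\[
  m^*(p,\zeta)\sim\frac{p^2}{2\ln(1/\zeta)} .
\]
The upper bounds are achieved by linear predictors of type $(m,0)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:window}. \end{proof}

\begin{remark}[The additive constants]
The additive constants in Theorem~\ref{th:linear}(i) cannot be lowered. The predictor $a=z$ has order $1$ and is $E_\zeta$-stable for every $\zeta<1$. The predictor $a=2z-z^2$ has order $2$ and is $[0,\lambda]$-stable for every $\lambda<1$, because $(1-z)^2$ is never negative for $|z|\le1$. In both cases $\gamma(E)$ can be arbitrarily small.
\end{remark}

\begin{remark}[Cost extrapolation and dual solvers]
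Suppose that the prediction steps of \citet{BCS} are started from \eqref{eq:linear} instead of the previous iterate. Under their assumptions, their two phases satisfy the hypothesis of Proposition~\ref{pr:bound} with $\varepsilon=O(\Ts^p)$, and with $\zeta$ the product of the two contraction factors. Under Assumption~\ref{as:smooth}, an $E_\zeta$-stable predictor of order $p$ then removes the term of order $\Ts$ from their bound. The proposition also applies to contractive dual solvers such as ADMM, with $\x$ replaced by the fixed-point variable, if the trajectory of that variable is smooth.
\end{remark}

\section{The Order Barrier for ZeaD and Multistep Formulas}\label{sec:zead}

\subsection{Problem formulation}

A second family of methods discretizes a differential equation whose solution follows $\x^*(t)$. For $g\equiv0$, an example is $\dot\x=-(\nabla_{\x\x}f)^{-1}(\nabla_{t\x}f+\lambda\nabla_{\x}f)$. Consider a formula with $m$ steps and real coefficients,
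\begin{equation}\label{eq:lmm}
  \sum_{i=0}^mP_i\,\x_{k-i}=\Ts\sum_{j=0}^q\Sigma_j\,\dot\x_{k-j},
\end{equation}
and let $P(z)=\sum_iP_iz^i$ and $\Sigma(z)=\sum_j\Sigma_jz^j$. The formula has \emph{order} $p\ge1$ if
\begin{equation}\label{eq:order}
  P(z)=-\Sigma(z)\ln z+O\big((1-z)^{p+1}\big)\qquad(z\to1).
\end{equation}
It is \emph{zero-stable} if $P$ has no zeros in $|z|<1$ and only simple zeros on $|z|=1$. Zero-stability is necessary for convergence \citep{Dahlquist}.

ZeaD formulas have $\Sigma(z)=z$: they predict $\x_k$ from past iterates and one derivative at $t_{k-1}$. Backward differentiation formulas have $\Sigma(z)=1$.

\subsection{The barrier}

\begin{theorem}\label{th:zead}
Fix integers $0\le\ell\le q$ and let $m\to\infty$.
\begin{enumerate}
\item[(i)] Every zero-stable formula \eqref{eq:lmm} has order at most $(1+o(1))\sqrt{2m\ln m}$, uniformly in the coefficients $P_i$ and $\Sigma_j$.
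\item[(ii)] There are formulas with $\Sigma(z)=z^\ell$ and order at least $(1-o(1))\sqrt{2m\ln m}$ for which the only zero of $P$ in $|z|\le1$ is a simple zero at $1$.
\end{enumerate}
In particular, zero-stable ZeaD formulas exist for every order $p$, and the least number of steps is $\sim p^2/(4\ln p)$ as $p\to\infty$. The same holds for backward differentiation formulas.
\end{theorem}
\begin{proof} See Appendix~\ref{app:zead}. \end{proof}

\begin{remark}[The role of $q$]
Some restriction on $q$ is needed, since Adams--Bashforth formulas have $q=m$ and order $m$. We do not determine the maximal order when $q$ grows with $m$.
\end{remark}

\section{Examples}\label{sec:examples}

Table~\ref{tab} evaluates the theorems in four settings. Its entries are asymptotic formulas; we report no simulations.

\begin{table}[ht]
\centering\small
\caption{Shortest history for order $p\to\infty$, without stored gradients.}\label{tab}
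\begin{tabular}{lll}
\toprule
Setting & Predictors & History\\
\midrule
Any $\zeta$-contractive solver & any window predictor & $p^2/(2\ln\frac1\zeta)$\\[3pt]
One gradient step, varying Hessian & any window predictor & $p^2/(2\ln\frac{\kappa+1}{\kappa-1})$\\[3pt]
One gradient step, static least squares & linear & $p^2/(2\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1})$\\[3pt]
ZeaD, backward differentiation & linear & $p^2/(4\ln p)$\\
\bottomrule
\end{tabular}
\end{table}

As a small example take $p=3$. Lagrange extrapolation is $E_\zeta$-stable only for $\zeta<1/7$. The construction behind \eqref{eq:window}, applied with $\zeta=1/2$, gives
\[
  \hat\x_k=\tfrac1{256}\big(297\,\x_{k-1}-44\,\x_{k-9}+3\,\x_{k-33}\big).
\]
This predictor has order $3$ and $\norm a_1=43/32$, so it tracks with order $3$ for every $\zeta<32/43$. Its error constant is larger than that of Lagrange extrapolation. Our theorems optimize the order as $\Ts\to0$, and not this constant.

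\appendix

\section{Proofs of Section~\ref{sec:barriers}}

\subsection{Proof of Proposition~\ref{pr:bound}}\label{app:bound}

Let $\e_k=\x_k-\x_k^*$, $\hat\e_k=\hat\x_k-\x_k^*$, $c=1-b$ and $F=c-a$. For $k\ge m$,
\[
  \hat\e_k-\sum_jb_j\hat\e_{k-j}=\sum_ia_i\e_{k-i}-\sum_{i=0}^mF_i\x_{k-i}^* .
\]
Since $(1-z)^p$ divides $F$, the last sum is a fixed linear combination of $p$-th differences of $\{\x_k^*\}$. Its norm is at most $C\sigma\Ts^p$. Move the errors with index below $m$ into the forcing term. The generating series of the sequences that start at $k=m$ then satisfy $c\,\hat\e=a\,\e+\dv$, where $\norm{\dv_k}\le C\sigma\Ts^p+C\Delta_0\mathbf 1_{k<2m}$.

Stability on $E_\zeta$ means that $\zeta|a|<|c|$ on $|z|\le1$. So there are $r>1$ and $\lambda<1$ such that $c\ne0$ and $\zeta|a/c|\le\lambda$ on $|z|\le r$. Put $|\e|_K^2=\sum_{k=m}^Kr^{2k}\norm{\e_k}^2$. The filters $a/c$ and $1/c$ are causal, so Parseval's identity on $|z|=r$ gives
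\[
  |\hat\e|_K\le(\lambda/\zeta)|\e|_K+C|\dv|_K .
\]
By hypothesis, $|\e|_K\le\zeta|\hat\e|_K+C\varepsilon r^K$. Combining the two inequalities,
\[
  r^K\norm{\e_K}\le|\e|_K\le\frac{C}{1-\lambda}\big(\Delta_0+(\sigma\Ts^p+\varepsilon)r^K\big).
\]
Dividing by $r^K$ proves the claim. \hfill$\square$

\subsection{Proof of Proposition~\ref{pr:reduction}}\label{app:reduction}

Let $\mathcal A\subset\R^m$ be the affine set of linear predictors of type $(m,0)$ and order $p$. Suppose that none of them has $\zeta\norm a_\infty\le1$. For an arbitrary horizon $K\ge m$ we build a run with $\sigma=0$, $\Delta_0\le2$ and $\norm{\x_K-\x_K^*}\ge1/2$. This gives $\epsilon_K\ge1/4$, contrary to Definition~\ref{def:tracks}.

\emph{A least favorable spectrum.} If $\mathcal A\ne\emptyset$, then $\min_{\mathcal A}\norm a_\infty>1/\zeta$. The function $(a,\nu)\mapsto\int|a|^2d\nu$ is convex in $a$, and it is linear and continuous on the compact set of probability measures $\nu$ on the unit circle. By the minimax theorem \citep{Sion}, there are $\nu$ and $\Lambda>1/\zeta$ with
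\begin{equation}\label{eq:nu}
  \inf_{a\in\mathcal A}\int|a|^2d\nu>\Lambda^2 .
\end{equation}
We may symmetrize $\nu$ under conjugation and mix it with a small multiple of the uniform measure. Then $\int|a|^2d\nu$ is a positive definite form on $\R^m$. If $\mathcal A=\emptyset$, take $\nu$ uniform and any $\Lambda>1/\zeta$.

\emph{A scalar model.} Let $e_k$ be a centered stationary real Gaussian sequence with spectral measure $\nu$, so that $\Ex e_k^2=1$. Independently, let $y_k=\sum_{j<p}c_jk^j$ with independent $c_j$, centered Gaussian of variance $V$. The conditional variance of $y_k$ given $(y_{k-i}+e_{k-i})_{i=1}^m$ is
\[
  v_k(V)=\min_{a\in\R^m}\Big\{\int|a|^2d\nu+V\sum_{j<p}\Big(k^j-\sum_ia_i(k-i)^j\Big)^2\Big\}.
\]
The second term vanishes exactly on $\mathcal A$. If $v_k(V)\le\Lambda^2$ for arbitrarily large $V$, the minimizers are bounded. They then have a limit point in $\mathcal A$, which violates \eqref{eq:nu}. We can therefore fix $V$ such that $v_k(V)>\Lambda^2$ for $m\le k\le K$.

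\emph{The run.} Let the coordinates of $(\x_k^*,\e_k)$ be $n$ independent copies of $(y_k,e_k)/\sqrt n$. The points $\x_k^*$ lie on a polynomial trajectory of degree less than $p$, so $\sigma=0$. Put $\x_k=\x_k^*+\e_k$ and $\hat\x_k=\mathcal P_k(\x_{k-1},\dots,\x_{k-m})$.

Given the window, $\x_k^*-\hat\x_k$ is Gaussian with covariance $v_k(V)\Id/n$. Whatever its mean, its squared norm stochastically dominates $v_k(V)\chi_n^2/n$. By the law of large numbers, for large $n$ some realization satisfies
\[
  \norm{\hat\x_k-\x_k^*}\ge\Lambda\quad(m\le k\le K),\qquad
  \tfrac12\le\norm{\e_k}\le\min\{2,\zeta\Lambda\}\quad(0\le k\le K).
\]
For $m\le k\le K$, a scalar multiple $\Mm_k$ of a Householder reflection or of the identity maps $\hat\x_k-\x_k^*$ to $\e_k$. It is symmetric and $\norm{\Mm_k}\le\zeta$. For other $k$ let $\Mm_k=0$. The operators $\T_k\x=\x_k^*+\Mm_k(\x-\x_k^*)$ satisfy Assumption~\ref{as:solver} and produce the required run.

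If $\zeta=(\kappa-1)/(\kappa+1)$, then $\T_k$ is the stated gradient step on the quadratic with minimizer $\x_k^*$ and Hessian $\frac{L+\mu}2(\Id-\Mm_k)$. The spectrum of this Hessian lies in $[\mu,L]$. \hfill$\square$

\subsection{Two supporting results}

The first result drives the barriers. For $\tau>0$ we use the variables $z$, $s$ and $w$, related by
\begin{equation}\label{eq:variables}
  z=\frac{1-s}{1+s},\qquad s=\frac{2\tau w}{1-w^2},
\end{equation}
and we keep the same symbol for a function in each of them. The first map sends $\re s>0$ onto $|z|<1$, and $s=0,1$ to $z=1,0$. The second maps $|w|<1$ conformally onto $\Omega_\tau=\Cx\setminus\{iy:y\in\R,\ |y|\ge\tau\}$ and preserves the signs of real and imaginary parts. On $|w|=1$ we have $|z|=1$. A real point $s=x>0$ corresponds to $w=e^{-u}$, where $u=\arsinh(\tau/x)$.

\begin{lemma}\label{lem:slit}
Let $D$ be a polynomial in $s$ with all zeros in $\re s<0$. Let $w_j$ be the corresponding points of $|w|<1$, with multiplicity, and put
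\[
  \Pi(w)=\prod_j\frac{w-w_j}{1-\bar w_jw},\qquad
  \varrho(y)=\re\frac{D'}{D}(iy)=\frac{d}{dy}\arg D(iy)\ge0 .
\]
For $x>0$ and $u=\arsinh(\tau/x)$, let $W(x)=-\ln|\Pi(e^{-u})|$.
\begin{enumerate}
\item[(i)] Suppose that $XD$ is a polynomial in $s$ and $|X|\le M$ on the imaginary axis. Then $X\Pi$ is analytic and bounded by $M$ on $|w|\le1$.
\item[(ii)] $W(x)=\frac1\pi\int_{-\tau}^\tau\phi(y)\varrho(y)\,dy$, where
\[
  \phi(y)=\artanh\big(\sqrt{1-y^2/\tau^2}\,\tanh u\big)\le u\sqrt{1-y^2/\tau^2}.
\]
\item[(iii)] Each zero of $D$ contributes at most $u$ to $W(x)$. A zero at $-x$ contributes $\ln\cosh u$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $X\Pi$ is rational in $w$, has no poles in $|w|<1$, and is bounded by $M$ on $|w|=1$. This proves (i).

A zero at $s'$ contributes the Green function of $\Omega_\tau$ at $(x,s')$. As a function of $s'$, this is bounded and harmonic in the left half-plane, and it vanishes on the slits. A point $s'=iy$ with $|y|<\tau$ corresponds to $w=i\eta$, where $y=2\tau\eta/(1+\eta^2)$. With $t=e^{-u}$, the Green function there is $\frac12\ln\frac{1+\eta^2t^2}{t^2+\eta^2}$. Its hyperbolic tangent is
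\[
  \frac{1-\eta^2}{1+\eta^2}\cdot\frac{1-t^2}{1+t^2}=\sqrt{1-y^2/\tau^2}\,\tanh u .
\]
By Poisson's formula, the contribution of $s'$ is $\frac1\pi\int_{-\tau}^\tau\phi(y)\re\frac1{iy-s'}\,dy\le u$. Summing over the zeros gives (ii), and the bound on $\phi$ follows from the convexity of $\artanh$. Finally, $s'=-x$ corresponds to $w=-t$ and contributes $\ln\frac{1+t^2}{2t}=\ln\cosh u$.
\end{proof}

The second result drives the constructions.

\begin{lemma}\label{lem:Q}
For $1\le p\le m$ there is a real polynomial $Q=Q_{m,p}$ of degree at most $m$, divisible by $(1-z)^p$, with the following properties.
\begin{enumerate}
\item[(i)] $\norm Q_2^2=Q(0)\le1$.
\item[(ii)] Let $m\to\infty$, with $\beta:=p^2/(2m)$ between a positive constant and $\ln m$. Then, for each fixed $\delta>0$,
\[
  Q(z)=(1+o(1))\,e^{-2\beta/(1-z)}\qquad\text{uniformly for }|z|\le1,\ |1-z|\ge\delta .
\]
\end{enumerate}
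\end{lemma}

\begin{proof}
Let $U$ be the $p$-th smallest of $m$ independent uniform variables on $[0,1]$. Its density is $c\,u^{p-1}(1-u)^{m-p}$ for a normalizing constant $c$. Define
\begin{align*}
  Q(z)&=c\,(1-z)^p\int_0^1t^{p-1}(1-t)^p\big(1-t(1-z)\big)^{m-p}dt\\
      &=c\int_0^{1-z}u^{p-1}(1-u)^{m-p}\Big(1-\frac u{1-z}\Big)^pdu .
\end{align*}
The first form gives the degree and the divisibility. In the second form, integrate from $0$ to $1$ and then from $1$ to $1-z$. On the second piece substitute $u=1-(1-v)z$. This yields
\begin{equation}\label{eq:Q}
  Q(z)=\Ex\Big(1-\frac U{1-z}\Big)^p-\frac{(-1)^pz^{m+1}}{1-z}\,\Ex\Big[U\Big(1+\frac{Uz}{1-z}\Big)^{p-1}\Big].
\end{equation}

(i) By \eqref{eq:Q}, $Q$ is the Taylor section of degree $m$ of the first term, which has the form $1+\sum_{i=1}^pc_i(1-z)^{-i}$. Hence $Q_j=\mathbf 1_{j=0}+\psi(j)$ for $0\le j\le m$, where $\psi$ is a polynomial of degree less than $p$. The zero of order $p$ at $1$ gives $\sum_jQ_j\psi(j)=0$. Therefore $\norm Q_2^2=Q_0=\Ex(1-U)^p\le1$.

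(ii) Let $y\in\Cx$ with $|y|\le1/\delta$. On the event $|mU-p|\le p^{3/4}$ we have $U=o(1)$ and
\[
  p\ln(1+Uy)=2\beta y+O(p^{7/4}/m+p^3/m^2)=2\beta y+o(1).
\]
By the binomial Chernoff bound, the complementary event has probability at most $2e^{-\sqrt p/C}$. This is smaller than every power of $1/m$. Moreover $\Ex U^j\le p(p+1)\cdots(p+j-1)/m^j$, so
\[
  \Ex(1+U/\delta)^{2p}\le\Ex e^{2pU/\delta}\le\big(1-2p/(\delta m)\big)^{-p}=m^{O(1)} .
\]
By the Cauchy--Schwarz inequality, the contribution of the complementary event is negligible compared with $|e^{2\beta y}|\ge m^{-2/\delta}$. Thus, uniformly in $y$,
\[
  \Ex(1+Uy)^p=(1+o(1))e^{2\beta y},\qquad\Ex\big[U(1+Uy)^{p-1}\big]=o(1)\,e^{2\beta y}.
\]
The first term of \eqref{eq:Q} therefore has the claimed form. The ratio of the second term to the first has modulus
\[
  o(1)\,|z|^m\exp\Big(2\beta\frac{1-|z|^2}{|1-z|^2}\Big).
\]
This is $o(1)$, because $|z|^m\le e^{-m(1-|z|^2)/2}$ and $2\beta/\delta^2\le m/2$ for large $m$.
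\end{proof}

\subsection{Proof of Theorem~\ref{th:linear}}\label{app:linear}

Let $\mathcal V=\{v\in\Cx:\theta v\ne1\text{ for all }\theta\in E\}$. It is the image under $y\mapsto1/y$ of the complement of $E$ in the sphere. Hence it is a simply connected proper subdomain of $\Cx$, symmetric about the real axis, that contains $0$ and $1$. Put $c=1-b$ and $v=a/c$. Since $0\in E$, stability means that $c\ne0$ and $v\in\mathcal V$ on $|z|\le1$.

\medskip\noindent\emph{Part (i).} Let $\omega_E$ be the harmonic measure of the complement of $E$ at the point $1$. For $y\in\Cx\setminus E$, the function $\xi\mapsto G_E(\xi,y)+\ln|\xi-y|-G_E(\xi,\infty)$ is bounded and harmonic off $E$, with boundary values $\ln|\xi-y|$. Evaluating it at $\xi=1$ and using $G_E\ge0$ gives $\ln|1-y|-\gamma(E)\le\int\ln|\theta-y|\,d\omega_E(\theta)$. With $y=1/v$ this reads
\begin{equation}\label{eq:harmonic}
  \int\ln\Big|\frac{1-v}{1-\theta v}\Big|\,d\omega_E(\theta)\le\gamma(E),\qquad v\in\mathcal V .
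\end{equation}
The cases $v=0$ and $v=1$ are trivial.

Fix $u>0$ and use \eqref{eq:variables} with $\tau=\sinh u$, so that $z=0$ corresponds to $s=1$ and $w=e^{-u}$. For $\theta\in E$ apply Lemma~\ref{lem:slit} to
\[
  D_\theta=(1+s)^m(c-\theta a),\qquad X_\theta=\frac{c-a}{c-\theta a}=\frac{1-v}{1-\theta v}.
\]
The function $X_\theta$ equals $1$ at $z=0$ and has a zero of order $p$ at $w=0$. So $X_\theta\Pi_\theta w^{-p}$ is analytic on $|w|\le1$, and the logarithm of its modulus is subharmonic. Let $\omega$ be the Poisson measure of $e^{-u}$ on $|w|=1$. Then
\begin{equation}\label{eq:submean}
  pu-W_\theta(1)\le\int\ln\Big|\frac{1-v}{1-\theta v}\Big|\,d\omega .
\end{equation}

Next we bound $W_\theta(1)$. The polynomial $D_0$ has $m$ zeros, and at least $m-q$ of them equal $-1$. By Lemma~\ref{lem:slit}(iii), $W_0(1)\le qu+(m-q)\ln\cosh u$. Since $D_\theta=D_0\cdot(1-\theta v)$, Lemma~\ref{lem:slit}(ii) gives
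\[
  W_\theta(1)-W_0(1)=\frac1\pi\int_{-\tau}^\tau\phi(y)\,d\arg(1-\theta v).
\]
The segment $[0,\theta]$ lies in $E$, so $1-\theta v$ avoids $(-\infty,0]$ and its principal argument has modulus less than $\pi$. The function $\phi$ rises from $0$ to $u$ and falls back to $0$. Integration by parts therefore bounds the last expression by $2u$.

Now integrate \eqref{eq:submean} against $\omega_E$. The integrand on the right is bounded above, so we may exchange the integrals and apply \eqref{eq:harmonic}. With $\ln\cosh u\le u^2/2$ we obtain
\[
  (p-q-2)\,u-(m-q)\,u^2/2\le\gamma(E)\qquad\text{for all }u>0 .
\]
Optimizing over $u$ gives \eqref{eq:barrier}.

If $E=E_\zeta$, use \eqref{eq:submean} with the single value $\theta=\zeta^2$. Since $|\zeta v|<1$, we have $|\zeta-\zeta v|\le|1-\zeta^2v|$, so the right side is at most $\ln(1/\zeta)$. Also $|\arg(1-\zeta^2v)|<\pi/2$, which replaces $2u$ by $u$.

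\medskip\noindent\emph{Part (ii).} Fix $\beta_1\in(\beta,\gamma)$, where $\gamma=\gamma(E)$. Let $\chi$ be the conformal map of the unit disc onto $\mathcal V$ with $\chi(0)=1$ and $\chi(e^{-\gamma})=0$. By symmetry it has real coefficients. Choose $r>1$ with $\lambda:=r^2e^{\beta_1-\gamma}<1$, and define
\[
  B(z)=\lambda\Big(\frac{1-z}{r-z}\Big)^2\exp\Big(-\beta_1\frac{1+z}{1-z}\Big),\qquad\varphi=1-\chi\circ B .
\]
The function $B$ is continuous on $|z|\le1$, with $|B|\le\lambda$, $B(0)=e^{-\gamma}$ and $B(1)=0$. So $\varphi(0)=1$, $\varphi(1)=0$, and $1-\varphi$ maps the closed disc to a compact subset of $\mathcal V$. Put $S(z)=e^{-2\beta_1/(1-z)}$. Because of the factor $(1-z)^2$ in $B$, we have $\varphi'=S\psi$, where $\psi$ is bounded and analytic in the disc and has real coefficients.

Let $Q_d=Q_{d,p_d}$ with $p_d=\lceil\sqrt{2\beta_1d}\,\rceil$. By Lemma~\ref{lem:Q}, $Q_d\to S$ pointwise in the open disc and $\norm{Q_d}_2\to e^{-\beta_1}=\norm S_2$. Weak convergence and convergence of the norms imply $\norm{Q_d-S}_2\to0$.

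Let $\psi_j$ be the Taylor section of $\psi$ of degree $j$, and let $F(z)=\int_1^zQ_d\psi_j$. This polynomial has degree at most $d+j+1$ and a zero of order greater than $p_d$ at $1$. Since $F-\varphi$ vanishes at $1$, the Cauchy--Schwarz inequality for its coefficients gives
\[
  \norm{F-\varphi}_\infty\le3\norm{F'-\varphi'}_2\le3\norm{\psi_j}_\infty\norm{Q_d-S}_2+3\norm{\psi_j-\psi}_2 .
\]
Fix $j$ large. For all large $d$, the polynomial $F_1=F/F(0)$ is then so close to $\varphi$ that $1-F_1$ maps the closed disc into $\mathcal V$. Take $d=m-q-j-1$. If $m-q$ is large, then $p_d\ge\sqrt{2(m-q)\beta}$.

Finally, for $t\in(0,1)$ put $c=(1-tz)^q$, $b=1-c$ and $a=c-(1-z)^qF_1$. This predictor has type $(m,q)$ and order $q+p_d$, and
\[
  v=\frac ac=1-\Big(\frac{1-z}{1-tz}\Big)^qF_1 .
\]
On the closed disc the fraction is bounded by $2$. As $t\to1$ it tends to $1$ uniformly away from $z=1$. Since $F_1(1)=0$, we get $v\to1-F_1$ uniformly. The predictor is therefore $E$-stable for $t$ close to $1$. \hfill$\square$

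\subsection{Proof of Theorem~\ref{th:window}}\label{app:window}

Suppose that a predictor with window $m$ tracks with order $p$. By Proposition~\ref{pr:reduction}, some linear predictor of type $(m,0)$ and order $p$ is $E_{\zeta'}$-stable for every $\zeta'<\zeta$. Theorem~\ref{th:linear}(i), with $\zeta'\to\zeta$, gives the lower bound in \eqref{eq:window}. The matching asymptotic upper bound follows from Theorem~\ref{th:linear}(ii) and Proposition~\ref{pr:bound}.

For the explicit upper bound we use the filter of \citet{Gunturk}. Let $\nu=\lceil\pi^2/(2\ln(1/\zeta))\rceil$, $d=p-1$, and $n_j=1+\nu j^2$ for $0\le j\le d$. Put $a_{n_j}=\prod_{i\ne j}n_i/(n_i-n_j)$, and let the other coefficients vanish. These are Lagrange weights, so the order is $p$. With $y=\pi/\sqrt\nu$,
\[
  a_{n_0}=\prod_{i=1}^d\Big(1+\frac1{\nu i^2}\Big)\le\frac{\sinh y}y,\qquad
  |a_{n_j}|=\frac{2a_{n_0}}{n_j}\,\frac{(d!)^2}{(d-j)!\,(d+j)!}\le\frac{2a_{n_0}}{1+\nu j^2}\quad(j\ge1).
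\]
Since $\sum_{j\in\mathbb Z}(1+\nu j^2)^{-1}=y\coth y$, we get $\norm a_1\le\cosh y<e^{y^2/2}\le1/\zeta$. The predictor is $E_\zeta$-stable, and Proposition~\ref{pr:bound} applies. \hfill$\square$

\section{Proofs of Section~\ref{sec:zead}}\label{app:zead}

\subsection{Proof of Theorem~\ref{th:zead}(i)}

Suppose that the claim fails. Then there are $\epsilon\in(0,1/4)$ and a sequence of zero-stable formulas, with $m\to\infty$, that satisfy \eqref{eq:order} with
\[
  p=\big\lceil\sqrt{2(1+\epsilon)m\ln m}\,\big\rceil .
\]
Put $\tau=p/m$. Then $\tau\to0$ and $p\tau=(2+2\epsilon)\ln m+o(1)$. Constants below may depend on $q$ and $\epsilon$, but not on the formula.

\medskip\noindent\emph{Step 1: the order condition in the half-plane.} With $z=(1-s)/(1+s)$, define the real polynomials
\[
  H(s)=\frac{(1+s)^mP(z)}{2s},\qquad S(s)=(1+s)^q\,\Sigma(z).
\]
By zero-stability, $H(0)=S(0)\ne0$, the zeros of $H$ lie in $\re s\le0$, and those on the imaginary axis are simple. Thus $N=H'/H$ has nonnegative real part on $\re s\ge0$, away from its poles. Also $0\le N(x)\le m/x$ for $x>0$.

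Condition \eqref{eq:order} reads $H=(1+s)^{m-q}S\cdot(\artanh s)/s+O(s^p)$. Hence $N-N_0=O(s^{p-1})$, where
\begin{equation}\label{eq:N0}
  N_0=\frac{m-q}{1+s}+\frac{S'}S+\frac{s+\Phi}{1-s^2},\qquad\Phi(s)=\frac1{\artanh s}-\frac1s .
\end{equation}
The function $\artanh$ maps $\Cx\setminus\{x\in\R:|x|\ge1\}$ conformally onto the strip $|\im|<\pi/2$. So $\Phi$ is analytic and bounded on this slit plane, and it is continuous up to each side of the cuts. Its boundary values from the two sides are complex conjugates. The upper ones satisfy $\im\Phi^+(x)<0$ for $|x|>1$.

For $\lambda>0$, the polynomial $H+\lambda H'=H\cdot(1+\lambda N)$ has all its zeros in $\re s<0$. The Schwarz--Pick lemma for $1+\lambda N$ gives
\begin{equation}\label{eq:pick}
  \Big|\frac{(H+\lambda H')'}{H+\lambda H'}-N\Big|=\Big|\frac{\lambda N'}{1+\lambda N}\Big|\le\frac1{\re s}\qquad(\re s>0).
\end{equation}
On the imaginary axis, $1/(1+\lambda N)$ and $\lambda N/(1+\lambda N)$ have modulus at most $1$.

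\medskip\noindent\emph{Step 2: the zeros do not accumulate near $s=0$.} We show that, along a subsequence,
\begin{equation}\label{eq:density}
  N(\tau\xi)/m\to1\qquad\text{locally uniformly in }\re\xi>0 .
\end{equation}
If $\tau N(\tau)\le p/4$, let $\rho=\tau$. Otherwise choose $\rho\in(0,\tau)$ with $\rho N(\rho)=p/4$. In this step write $s=\rho\xi$ and $\Nc(\xi)=\rho N(\rho\xi)/p$. Let $\tilde S(\xi)$ be $S(\rho\xi)$ divided by the $\ell_1$ norm of its coefficients.

We have $\re\Nc\ge0$ and $0\le\Nc(1)\le1/4$. Pass to a subsequence along which $\Nc\to\Nc_\infty$ locally uniformly, $\tilde S\to\tilde S_\infty\not\equiv0$, and $\rho/\tau\to c\in[0,1]$. Define
\[
  \Psi=\frac\rho p\Big(\frac{m-q}{1+s}+\frac{s+\Phi}{1-s^2}\Big),\qquad
  X=\frac{(\Nc-\Psi)\tilde S-\tilde S'/p}{(1+\Nc)(1+\xi)^q}.
\]
The function $\Psi$ is bounded by $C$ on $|s|\le1/2$, and it tends to $c$ for fixed $\xi$. By \eqref{eq:N0}, $X=O(s^{p-1})$.

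Apply Lemma~\ref{lem:slit}, with $\rho$ in place of $\tau$, to $D=(H+\rho H'/p)(1+\xi)^q$. We can write $X=X_1-X_2\Psi$, where $X_1$ and $X_2$ satisfy part (i) of the lemma with $M=C$. Let $w_1=e^{-\arsinh(2\rho)}\ge e^{-2\rho}$. On $|w|\le w_1$ we have $|s|\le1/2$, so $X\Pi$ is analytic and bounded by $C$ there. By Schwarz's lemma,
\[
  |X\Pi|\le C\,(|w|/w_1)^{p-1}\qquad(|w|\le w_1).
\]
Fix a real $\xi>0$ and let $u=\arsinh(1/\xi)$. In the right half-plane, $\re(D'/D)$ is the Poisson integral of $\varrho$. Together with Lemma~\ref{lem:slit}(ii) and \eqref{eq:pick}, this gives
\[
  W(\rho\xi)\le\frac u\pi\int_{-\rho}^\rho\varrho(y)\,dy\le2u\rho\,\frac{D'}D(\rho)\le2u\Big(\frac p4+1+q\Big).
\]
Therefore $\ln|X(\xi)|\le C+2u(p/4+1+q)-(p-1)(u-2\rho)\to-\infty$. In the limit, $(\Nc_\infty-c)\tilde S_\infty$ vanishes on the positive axis, so $\Nc_\infty\equiv c$.

In particular $c\le1/4$. Hence $\rho<\tau$ eventually, so $\Nc(1)=1/4$ and $c=1/4$. Now \eqref{eq:density} follows from $N(\tau\xi)/m=(\tau/\rho)\,\Nc(\tau\xi/\rho)$.

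\medskip\noindent\emph{Step 3: the Blaschke product.} Rescale the formula so that $\norm S_1=1$. From now on apply Lemma~\ref{lem:slit} with parameter $\tau$ to
\[
  D=(mH+H')(1+s)^{2q+2}.
\]
By \eqref{eq:pick} and \eqref{eq:density}, $m^{-1}(D'/D)(\tau\xi)\to1$ for $\re\xi>0$. So the Poisson integrals of the positive measures $m^{-1}\varrho(\tau y)\,dy$ tend to $1$. By weak compactness and the uniqueness of the Herglotz representation, these measures converge to Lebesgue measure against continuous functions of compact support. Lemma~\ref{lem:slit}(ii) then gives, uniformly in $x>0$,
\begin{equation}\label{eq:W}
  W(x)\le\frac{pu}\pi\int_{-1}^1\sqrt{1-y^2}\,\frac{\varrho(\tau y)}m\,dy=\Big(\frac12+o(1)\Big)pu,\qquad u=\arsinh(\tau/x).
\end{equation}

\medskip\noindent\emph{Step 4: the branch cut.} Define
\[
  X_2=\frac{S^2}{(m+N)(1+s)^{2q+2}},\qquad X=(N-N_0)(1-s^2)X_2=X_1-X_2\Phi .
\]
By \eqref{eq:N0}, $X_1$ is rational. It satisfies Lemma~\ref{lem:slit}(i) with $M=C$, and $X_2$ satisfies it with $M=C/m$. Let $w_0=e^{-\arsinh\tau}\ge e^{-\tau}$ and
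\[
  k(w)=\frac{(1-w_0^2)(1+w)^2}{(1-w_0w)^2},\qquad\text{so that}\quad\oint_{|w|=1}|k|\,|dw|\le8\pi .
\]
The cuts of $\Phi$ correspond to the slits $\pm[w_0,1)$. The function $X\Pi\,w^{1-p}k$ is analytic in the unit disc off these slits, including at $w=0$. Apply Cauchy's theorem to the upper and lower half-discs and add the results:
\begin{equation}\label{eq:cauchy}
  \Big|\int_{w_0<|t|<1}(\im\Phi^+)\,X_2\Pi\;t^{1-p}\,k(t)\,dt\Big|\le C .
\end{equation}

The left slit has length at most $\tau$. On it, $|X_2\Pi|\le C/m$, $|t|^{1-p}\le e^{p\tau}$ and $|k|\le2\tau^3$. Its contribution is at most $C\tau^4e^{p\tau}/m=O(m^{2\epsilon-1}\ln^2m)$, which tends to $0$.

On the right slit the integrand has constant sign. Indeed $X_2\ge0$ and $k>0$, and $\Pi>0$ because $D$ is real and all $w_j$ have negative real part. Keep only the points $t=e^{-\arsinh(\tau/x)}$ with $x\in J=[1+\epsilon/4,1+\epsilon/2]$. There
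\[
  |\im\Phi^+|\ge\frac1C,\qquad X_2\ge\frac{S(x)^2}{Cm},\qquad k(t)\ge\frac1{2\tau},\qquad\frac{dt}{dx}\ge\frac\tau C .
\]
By \eqref{eq:W},
\[
  \Pi(t)\,t^{1-p}\ge\exp\Big(\Big(\frac12-o(1)\Big)\frac{p\tau}{1+\epsilon/2}\Big)=m^{(1+\epsilon)/(1+\epsilon/2)-o(1)} .
\]
Finally $\int_JS^2dx\ge1/C$, since $S$ has degree at most $q$ and $\norm S_1=1$. The contribution of the right slit therefore has modulus at least $m^{\epsilon/(2+\epsilon)-o(1)}$. This contradicts \eqref{eq:cauchy}. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:zead}(ii)}

Let $R_0(z)=z^\ell\ln z/(z-1)$. This function is analytic and zero-free in $\re z>0$, and $R_0(1)=1$. Fix $\delta\in(0,1/2)$ and put
\[
  p=\big\lfloor\sqrt{2(1-2\delta)m\ln m}\big\rfloor,\qquad\beta=\frac{p^2}{2m}\le(1-2\delta)\ln m .
\]
For large $m$ we construct a real polynomial $R$ of degree at most $(1+o(1))m$, with no zeros in $|z|\le1$, such that $R=R_0+O((1-z)^p)$. Then $P=(1-z)R$ satisfies \eqref{eq:order}. Since $\delta$ is arbitrary, this proves the claim. Constants may depend on $\delta$ and $\ell$.

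\medskip\noindent\emph{Step 1: a contour around $1$.} Let $h(z)=\re\frac{1+z}{1-z}=\frac{1-|z|^2}{|1-z|^2}$ and $A=5/\delta$. The set $\{h>A\}$ is the open disc with diameter $(x_2,1)$, where $x_2=(A-1)/(A+1)$.

For $r>1$, the M\"obius map $\psi(z)=r(1-z)/(r^2-z)$ sends $|z|\le r$ onto the closed unit disc. For fixed $x\in(0,1)$ we have $\ln\psi(x)\sim-h(x)\ln r$ as $r\to1$. Since $h(0)=1$, we can fix $x_1\in(0,x_2)$ and $r>1$ such that
\[
  \psi(x_2)\le\psi(x_1)^{A-1}.
\]
The sets $K_i=\{|\psi|\le\psi(x_i)\}$ are closed discs inside $|z|<r$, symmetric about the real axis. The leftmost point of $K_i$ is $x_i$, and $1$ is an interior point. Hence $\ln R_0$ is analytic near $K_1$, and $h\le A$ on $\partial K_2$.

\medskip\noindent\emph{Step 2: a zero-free factor of degree $o(m)$.} Expand $\ln R_0$ in powers of $\psi$. The $j$-th coefficient is real and has modulus at most $C\psi(x_1)^{-j}$. Let $\Lambda$ be the partial sum up to the largest $j$ with $\psi(x_1)^{-j}\le m^{1-\delta}$. Summing geometric series gives
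\[
  |\Lambda|\le Cm^{1-\delta}\ \text{ on }|z|\le r,\qquad|\Lambda-\ln R_0|\le Cm^{-(1-\delta)(A-2)}\ \text{ on }K_2 .
\]
Choose $r'\in(1,r)$ with $K_2\subset\{|z|<r'\}$. Let $R_1$ be the Taylor section at $0$ of $e^\Lambda$, of degree $d=\lceil m^{1-\delta/2}\rceil$. By Cauchy's estimates,
\[
  |R_1e^{-\Lambda}-1|\le C\exp(Cm^{1-\delta})\,(r'/r)^d\qquad(|z|\le r'),
\]
which is smaller than every power of $1/m$. So $R_1$ has no zeros in $|z|\le r'$. The function $\Gamma=R_0/R_1-1$ is analytic near $K_2$, and
\begin{equation}\label{eq:Gamma}
  |\Gamma|\le Cm^{-(1-\delta)(A-2)}\qquad\text{on }K_2 .
\end{equation}

\medskip\noindent\emph{Step 3: raising the order.} Let $Q=Q_{m,p}$ be as in Lemma~\ref{lem:Q}. For $\xi\in\partial K_2$, put $Q_\xi(z)=Q(z)$ if $|\xi|\le1$, and $Q_\xi(z)=z^mQ(1/z)$ otherwise. Both polynomials are divisible by $(1-z)^p$, and $\norm{Q_\xi}_1\le\sqrt{m+1}$.

The points $\xi$ and $1/\xi$ stay at a fixed distance from $1$, and $\re\frac2{1-z}=1+h(z)$. For $|\xi|\le1$ and large $m$, Lemma~\ref{lem:Q}(ii) therefore gives
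\begin{equation}\label{eq:Qlower}
  |Q_\xi(\xi)|\ge\tfrac12e^{-\beta(1+A)} .
\end{equation}
For $|\xi|>1$ it gives $|Q_\xi(\xi)|\ge\frac12|\xi|^me^{-\beta(1+h(1/\xi))}$. Since $h(1/\xi)\le C\ln|\xi|$ and $\beta=o(m)$, the bound \eqref{eq:Qlower} holds in this case too. Define
\[
  F(z)=\frac1{2\pi i}\oint_{\partial K_2}\frac{\Gamma(\xi)}{\xi-z}\Big(1-\frac{Q_\xi(z)}{Q_\xi(\xi)}\Big)d\xi .
\]
The integrand is a polynomial in $z$ of degree less than $m$, and so is $F$. By symmetry $F$ is real. For $z$ near $1$, Cauchy's formula gives $F=\Gamma+O((1-z)^p)$.

Suppose that a polynomial $Y$ of degree at most $m$ vanishes at $\xi$. Then each coefficient of $Y/(\xi-z)$ has modulus at most $\norm Y_1$. To see this, divide starting from the highest power if $|\xi|\le1$, and from the lowest power otherwise. With \eqref{eq:Gamma} and \eqref{eq:Qlower}, it follows that
\[
  \norm F_1\le Cm^{3/2}\,m^{(1-2\delta)(A+1)}\,m^{-(1-\delta)(A-2)}\le Cm^{9/2-\delta A}=Cm^{-1/2}.
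\]
For large $m$, the polynomial $R=R_1(1+F)$ thus has no zeros in $|z|\le1$. Its degree is less than $m+d$, and $R-R_0=R_1(F-\Gamma)=O((1-z)^p)$. This proves (ii).

The last statements of the theorem follow by taking $\ell=1$ or $\ell=0$ and inverting $p\sim\sqrt{2m\ln m}$. \hfill$\square$

\end{document}
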